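\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\oF{\overline F}
\def\oG{\overline G}
\def\oH{\overline H}

\begin{document}

\title{\large\bf An elementary proof of Breiman's theorem for conditionally dependent random vectors, with applications to risk theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract}

\medskip
Let $X$ have a regularly varying tail of index $\alpha\ge0$, let $Y>0$ satisfy $\P(Y>x)=o(\P(X>x))$, and suppose that $\P(X>x\mid Y=y)\sim s(y)\P(X>x)$ uniformly in $y$. Cui and Wang proved that $\P(XY>x)\sim\E\big(Y^\alpha s(Y)\big)\P(X>x)$ if $\E\big(Y^\beta s(Y)\big)$ is finite for some $\beta>\alpha$, or for $\beta=\alpha$ under a further condition on the slowly varying function. We prove both cases in half a page from the definitions and dominated convergence. The proof needs no construction of an auxiliary function, no appeal to Potter's theorem and no reduction to independent factors. It also shows that the uniform equivalence can be replaced by a pointwise limit and a one-sided bound. When $\E Y^\beta<\infty$, this gives short derivations of the ruin asymptotics in a discrete-time risk model, over a finite horizon and, if $\E Y^\alpha<1$, over an infinite one.\par}

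\section{\normalsize\bf Introduction}

Breiman's theorem says that multiplication by a sufficiently light random factor changes a regularly varying tail, asymptotically, only by a constant. In risk theory the two factors are a net loss and a random discount, and they need not be independent.

Throughout, $X$ is a real random variable with distribution $F$, $Y$ is a positive random variable with distribution $G$, and $H$ is the distribution of $XY$. A bar denotes a tail, as in $\oF=1-F$, and $\oF$ is assumed positive everywhere. Unspecified limits are taken as the argument tends to infinity. For $\alpha\ge0$ we write $F\in\mathscr R_{-\alpha}$ if
\begin{equation}\label{101}
\oF(x/y)\big/\oF(x)\to y^\alpha\qquad\text{as }x\to\infty,\text{ for each }y>0.
\end{equation}
In this case $L$ denotes a positive slowly varying function with $\oF(x)\sim x^{-\alpha}L(x)$.

For independent factors, the basic result is due to Breiman \cite{B1965}; see Cline and Samorodnitsky \cite{CS1994} for the whole range of $\alpha$.

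\medskip\noindent\textbf{Theorem 1.A.}
If $X$ and $Y$ are independent, $F\in\mathscr R_{-\alpha}$ and $\E Y^{\alpha+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\oH(x)\sim\E Y^\alpha\,\oF(x)$.
\medskip

Denisov and Zwart \cite{DZ2007} showed that $\E Y^\alpha<\infty$ is enough when $\oG(x)=o(\oF(x))$ and $\sup_{1\le y\le x}L(x/y)/L(x)$ stays bounded. Yang and Wang \cite{YW2013} passed to Sarmanov dependence and relaxed the last condition. They asked only for a positive function $g$ such that
\begin{equation}\label{102}
g(x)\downarrow0,\qquad xg(x)\uparrow\infty,\qquad \oG\big(xg(x)\big)=o\big(\oF(x)\big)
\end{equation}
and
\begin{equation}\label{103}
\limsup_{x\to\infty}\ \sup_{1\le y\le xg(x)}L(x/y)\big/L(x)<\infty.
\end{equation}
Cui and Wang \cite[Theorem 2.1]{CW2024} then treated conditionally dependent vectors, with moment conditions weighted by the dependence function. Their result is Theorem \ref{thm201} below, and our aim is to simplify its proof. The original proof draws on two outside results, which we record only for comparison.

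\medskip\noindent\textbf{Proposition 1.A} (Tang \cite[Lemma 3.3]{T2008}).
If $\oF(x/2)=O(\oF(x))$ and $\oG(x)=o(\oF(x))$, then some positive function $g$ satisfies (\ref{102}).

\medskip\noindent\textbf{Proposition 1.B} (Potter's theorem, \cite[Theorem 1.5.6]{BGT1987}).
For any $A>1$ and $\delta>0$, one has $L(u)/L(v)\le A\max\{(u/v)^\delta,(v/u)^\delta\}$ for all large $u$ and $v$.
\medskip

Cui and Wang discard the event $\{Y>xg(x)\}$, with $g$ supplied by Proposition 1.A, and apply dominated convergence to the rest. When a moment of order $\alpha+\varepsilon$ is assumed, their majorant comes from Proposition 1.B, which in \cite{BGT1987} rests on the representation and uniform convergence theorems for slowly varying functions. A second route is offered by Chen, Xu and Cheng \cite[Lemma 3.1]{CXC2016}; see also Konstantinides and Passalidis \cite[relation (4.7)]{KP2025}. It too begins by constructing a truncation level that is $o(x)$. It then changes measure to reach a product of independent factors, to which a result such as Theorem 1.A must still be applied.

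A level that is $o(x)$ makes the conditional tail asymptotically exact on the whole range of integration. This is more than is needed. The constant in the theorem is already determined by the limit at each fixed $y$, and elsewhere an estimate within a factor of $2$ suffices. Such an estimate holds beyond one fixed number $a$. The same $a$ can be chosen so that $\oF(t)\le2^{\alpha+\varepsilon}\oF(2t)$ for $t\ge a$, and iterating this gives the majorant on exactly the range $y\le x/a$. Thus the choice of one constant replaces both propositions.

The ingredients are classical. The outline, truncation followed by dominated convergence, is shared with \cite{CW2024}. Truncation at a multiple of $x$ is used together with Potter's theorem in the standard proof for independent factors, as written out in \cite[Appendix A.3]{KDV2026}. Iterating a doubling inequality is the usual way to get power bounds under dominated variation; compare \cite[Section 2.2]{BGT1987}. Our contribution is to combine them so that the dependent theorem needs no result about regular variation beyond the definition (\ref{101}).

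Section 2 recalls the dependence structure and gives the proof. Section 3 applies the same argument to ruin probabilities.

\section{\normalsize\bf Breiman's theorem under conditional dependence}

\subsection{\normalsize\bf Concepts and an example}

Let $K(t,y)=\P(X>t\mid Y=y)$ be the tail of a regular conditional distribution of $X$ given $Y$. The following structure goes back to Asimit and Jones \cite{AJ2008} and Asimit and Badescu \cite{AB2010}.

\begin{defin}\label{def201}
The vector $(X,Y)$ is \emph{conditionally dependent} (CD) if there are a positive measurable function $s$ and a Borel set $D$ with $\P(Y\in D)=1$ such that
\begin{equation}\label{201}
\lim_{t\to\infty}\ \sup_{y\in D}\Big|\frac{K(t,y)}{s(y)\oF(t)}-1\Big|=0.
\end{equation}
\end{defin}

\begin{rem}\label{rem201}
In \cite{CW2024}, $y$ runs over the support of $G$, and the conditional tail is defined as the limit of $\P(X>t\mid y\le Y<y+h)$ as $h\downarrow0$. That limit is then integrated as a regular conditional tail. For completeness we justify this identification, which shows that Definition \ref{def201} includes the definition in \cite{CW2024}.

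Fix $t$, put $f=K(t,\cdot)$, and let $Q$ be the quantile function of $G$. The probability above is the $G$-average of $f$ over $[y,y+h)$. At an atom $y$ of $G$ it tends to $f(y)$. If $y=Q(u)$ is not an atom, it is the Lebesgue average of $f\circ Q$ over $\big(u,\P(Y<y+h)\big)$. These intervals shrink to $u$, and they are nonempty unless $u$ is one of the countably many levels at which $G$ is flat. By Lebesgue's differentiation theorem, the limit is therefore $K(t,y)$ for $G$-almost every $y$. Choose $D$ inside the support so that this holds on $D$ for all rational $t$. Then (\ref{201}) holds along rational $t$, and hence along real $t$ by right continuity.
\end{rem}

The next example shows that large values of $Y$ need a hypothesis of their own.

\begin{exam}\label{exam201}
Let $Y\ge1$, and let $K(t,y)=1$ for $t<1$ and $K(t,y)=1/(ty)$ for $t\ge1$. With $\mu=\E Y^{-1}$ we have $\oF(t)=\mu/t$ for $t\ge1$. So $\alpha=1$, the vector is CD with $s(y)=1/(\mu y)$, and for $x\ge1$,
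$$\oH(x)=G(x)/x+\oG(x),\qquad \E\big(Ys(Y)\big)\oF(x)=1/x.$$
These two quantities are asymptotically equivalent exactly when $\oG(x)=o(\oF(x))$. This fails for $\oG(y)=1/y$, although $\E\big(Y^{3/2}s(Y)\big)<\infty$. For $\oG(y)=1/\big(y(1+\ln y)\big)$ both the tail condition and this moment condition hold, while $\E Y^\alpha=\infty$.
\end{exam}

\subsection{\normalsize\bf The theorem and its proof}

\begin{thm}[Cui and Wang \cite{CW2024}]\label{thm201}
Suppose that $(X,Y)$ is CD, that $F\in\mathscr R_{-\alpha}$ for some $\alpha\ge0$, and that $\oG(x)=o(\oF(x))$. Suppose also that either

{\rm(i)} $\E\big(Y^{\alpha+\varepsilon}s(Y)\big)<\infty$ for some $\varepsilon>0$; or

{\rm(ii)} $\E\big(Y^{\alpha}s(Y)\big)<\infty$, and some positive function $g$ satisfies (\ref{102}) and (\ref{103}).

\noindent Then
\begin{equation}\label{202}
\oH(x)\sim\E\big(Y^\alpha s(Y)\big)\,\oF(x).
\end{equation}
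\end{thm}

\begin{proof}
By (\ref{201}) there is $a>0$ such that
\begin{equation}\label{203}
\tfrac12s(y)\le K(t,y)\big/\oF(t)\le2s(y)\qquad\text{for }t\ge a,\ y\in D.
\end{equation}
In particular $s\le2/\oF(a)$ on $D$.

(i) Put $\beta=\alpha+\varepsilon$. Since $\oF(t)/\oF(2t)\to2^\alpha<2^\beta$, we may take $a$ so large that also $\oF(t)\le2^\beta\oF(2t)$ for $t\ge a$. Given $0<y\le x/a$, let $n\ge0$ be the least integer with $2^n\ge y$. Then $2^n\le1+2y$, and $n$ doublings of $x/y\ge a$ give
\begin{equation}\label{204}
\oF(x/y)\le2^{n\beta}\,\oF(2^nx/y)\le(1+2y)^\beta\,\oF(x).
\end{equation}
Conditioning on $Y$, write
\begin{equation}\label{205}
\frac{\oH(x)}{\oF(x)}=\int_{(0,x/a]}\frac{K(x/y,y)}{\oF(x/y)}\cdot\frac{\oF(x/y)}{\oF(x)}\,G(dy)+\frac{\P(XY>x,\ Y>x/a)}{\oF(x)}.
\end{equation}
The last numerator is at most $\oG(x/a)=o(\oF(x/a))=o(\oF(x))$. For each $y\in D$ the integrand tends to $s(y)y^\alpha$. By (\ref{203}) and (\ref{204}) it is at most $2s(y)(1+2y)^\beta$, which is $G$-integrable by (i) and the boundedness of $s$. Dominated convergence gives (\ref{202}).

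(ii) In (\ref{205}), cut at the given level $xg(x)$, which is below $x/a$ for large $x$. The last term tends to $0$ by (\ref{102}). For $1\le y\le xg(x)$ we have $x/y\ge1/g(x)\to\infty$. Hence, by (\ref{103}), there is a constant $C$ such that for all large $x$ and all such $y$,
$$\oF(x/y)\big/\oF(x)\le2y^\alpha L(x/y)\big/L(x)\le Cy^\alpha.$$
For $y<1$ the left side is at most $1$. So the integrand is bounded by the integrable function $2s(y)(1+Cy^\alpha)$, and dominated convergence again gives (\ref{202}).
\end{proof}

The first factor in (\ref{205}) entered only through its pointwise limit and an upper bound. We record what this proves, for use in Section 3.

\begin{Corol}\label{cor201}
Let $F\in\mathscr R_{-\alpha}$ and $\oG(x)=o(\oF(x))$. Let either $\beta>\alpha$, or $\beta=\alpha$ with (\ref{102}) and (\ref{103}) holding for some $g$. Let $X'$ be a random variable with conditional tail $K'$ given $Y$. Suppose that for some $a>0$, some measurable functions $r,w$ and $G$-almost every $y$,
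$$\lim_{t\to\infty}K'(t,y)\big/\oF(t)=r(y)\qquad\text{and}\qquad \sup_{t\ge a}K'(t,y)\big/\oF(t)\le w(y).$$
If $\E\big((1+Y^\beta)w(Y)\big)<\infty$, then $\P(X'Y>x)/\oF(x)\to\E\big(Y^\alpha r(Y)\big)$.
\end{Corol}

\begin{proof}
Decompose $\P(X'Y>x)/\oF(x)$ as in (\ref{205}). The first factor of the integrand now tends to $r(y)$ and is at most $w(y)$. The estimates of the second factor and of the last term are unchanged.
\end{proof}

\section{\normalsize\bf Applications to risk theory}

We use the discrete-time model of Nyrhinen \cite{N1999}. The net loss $X_i$ and the discount factor $Y_i$ of period $i$ form independent copies $(X_i,Y_i)$ of $(X,Y)$. For an initial capital $x\ge0$, the ruin probabilities are
$$\psi_n(x)=\P\Big(\max_{1\le k\le n}\sum_{i=1}^kX_i\prod_{j=1}^iY_j>x\Big),\qquad\psi(x)=\lim_{n\to\infty}\psi_n(x).$$
In this section we assume the conditions of Theorem \ref{thm201} together with
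\begin{equation}\label{301}
\E Y^\beta<\infty,\quad\text{where $\beta=\alpha+\varepsilon$ in case (i) and $\beta=\alpha$ in case (ii).}
\end{equation}
Put $b=\E\big(Y^\alpha s(Y)\big)$ and $m=\E Y^\alpha$.

The two formulas below were obtained for Sarmanov vectors in \cite{YW2013}. For CD vectors they are stated in \cite[Theorems 3.1 and 3.2]{CW2024}, the second in case (i) only, without (\ref{301}) or the condition $m<1$. Our assumptions on $Y$ in this section are thus stronger. Some addition is needed: the formulas require $m<\infty$ and $m<1$ respectively, and Example \ref{exam201} shows that the conditions of Theorem \ref{thm201} allow $m=\infty$.

For $W\ge0$ independent of $(X,Y)$, let $TW=Y\max\{X+W,0\}$. We regard $T$ as a map on distributions; it preserves the stochastic order $\le_{\rm st}$. Separating the first period gives the familiar identity $\psi_n(x)=\P(T^n0>x)$; compare \cite{TT2003}.

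\begin{lemma}\label{lem301}
Assume the conditions of Theorem \ref{thm201} and (\ref{301}). If $\P(W>x)/\oF(x)\to c\in[0,\infty)$, then $\P(TW>x)/\oF(x)\to b+mc$.
\end{lemma}

\begin{proof}
Let $K'(t,y)=\E K(t-W,y)$ be the conditional tail of $X+W$. We use the inequalities of Feller \cite[Section VIII.8]{F1971}. Fix $0<\delta<1/2$ and let $t>0$. If $X+W>t$, then one summand exceeds $(1-\delta)t$ or both exceed $\delta t$. Conversely, $X+W>t$ on each of the disjoint events $\{X>t\}$ and $\{-\delta t<X\le t,\ W>(1+\delta)t\}$. Hence
\begin{align*}
K'(t,y)&\le K\big((1-\delta)t,y\big)+\P\big(W>(1-\delta)t\big)+K(\delta t,y)\P(W>\delta t),\\
K'(t,y)&\ge K(t,y)+\big(K(-\delta t,y)-K(t,y)\big)\P\big(W>(1+\delta)t\big).
\end{align*}
Letting $t\to\infty$ and then $\delta\downarrow0$ gives $K'(t,y)/\oF(t)\to s(y)+c$ for each $y\in D$. By (\ref{203}) and the boundedness of $s$, there is a constant $C$ with
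$$K'(t,y)\le K(t/2,y)+\P(W>t/2)\le C\oF(t)$$
for all large $t$, uniformly in $y\in D$. Now apply Corollary \ref{cor201} with $r=s+c$ and $w=C$.
\end{proof}

\begin{thm}\label{thm301}
Under the conditions of Theorem \ref{thm201} and (\ref{301}), for each $n\ge1$,
$$\psi_n(x)\sim b\,(1+m+\dots+m^{n-1})\,\oF(x).$$
\end{thm}

\begin{proof}
Apply Lemma \ref{lem301} $n$ times, starting from $W=0$.
\end{proof}

\begin{thm}\label{thm302}
Under the conditions of Theorem \ref{thm201} and (\ref{301}), if $m<1$, then
$$\psi(x)\sim\frac{b}{1-m}\,\oF(x).$$
\end{thm}

\begin{proof}
The lower bound follows from $\psi\ge\psi_n$ and Theorem \ref{thm301}. For the upper bound we use the comparison argument of Grey \cite{G1994}. Take $c>b/(1-m)$ and $W\ge0$ with $\P(W>x)=\min\{1,c\oF(x)\}$ for $x\ge0$. Since $b+mc<c$, Lemma \ref{lem301} gives $x_0>0$ such that $\P(TW>x)\le\P(W>x)$ for $x\ge x_0$. Let $p=\P(W>x_0)$, and let $V$ have the law of $W$ given $W>x_0$. For $x\ge x_0$,
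$$\P(TV>x)\le\P(TW>x)/p\le\P(W>x)/p=\P(V>x),$$
while $\P(V>x)=1$ for $x<x_0$. Thus $TV\le_{\rm st}V$, and so $T^k0\le_{\rm st}T^kV\le_{\rm st}T^nV$ for all $k\ge n$. It follows that $\psi(x)\le\P(T^nV>x)$, and Lemma \ref{lem301} yields
$$\limsup_{x\to\infty}\psi(x)\big/\oF(x)\le b\,(1+m+\dots+m^{n-1})+m^nc/p.$$
Let $n\to\infty$.
\end{proof}

\end{document}
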